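# A Short Proof of the Regret Bound for Adversarially Robust Multiplayer Latent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of *Adversarially Robust Latent Bandits in Multiplayer Asymmetric Settings*. That theorem bounds the regret of round-robin cluster elimination by $8\sqrt{4T\log T}\,BC+2MBC$, for $M$ players, $B$ adversarially chosen states and $C$ clusters. The original analysis adds up confidence widths over all rounds. Ours looks at one round for each state–cluster pair, the last in which the cluster passes its test. With the algorithm unchanged, it gives the stronger bound $8\sqrt{BCT\log T}+4BC$ when gaps are at most one. The argument also proves the companion theorem for private rewards.

## 1 Introduction

In a multi-armed bandit, a learner repeatedly chooses an arm and sees a noisy reward for that arm only. In the latent bandit of Maillard & Mannor (2014), each round also comes with a visible state, such as the identity of a user. The state belongs to a hidden cluster, such as the user's type, which determines the reward distributions. The learner knows the distributions of every cluster and must discover which cluster applies.

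The paper *Adversarially Robust Latent Bandits in Multiplayer Asymmetric Settings*, cited below as ARLB, studies this problem for cooperating players who cannot communicate, with states chosen by an adversary. Its main result (ARLB, Theorem 1) is that the algorithm `Multiple-K-Intervals-A` satisfies

$$\mathcal R_T\le 8\sqrt{4T\log T}\,BC+2MBC. \tag{1}$$

**Our contribution** We prove (1) for the same algorithm from one observation: the last test that a cluster passes already bounds its accumulated cost. No sum of time-varying widths has to be formed, reindexed or compared with an integral. In Section 3.1 this gives (1), improves $BC$ to $\sqrt{BC}$ in the leading term, and removes $M$. In Section 3.2 it gives Theorem 2 of ARLB, on private rewards. The proofs are self-contained. We do not treat Theorem 3 of ARLB, a gap-dependent bound for a separate explore-then-commit algorithm.

**Related Works** **Latent Bandits:** Azar et al. (2013) test a finite set of models against confidence intervals, as ARLB does, and analyze the last pull of each arm. Hong et al. (2020) obtain regret $O(\sqrt{CT\log T})$ for a single hidden cluster from a last-selection argument, martingale concentration and Cauchy–Schwarz. Both rely on choosing the most optimistic model, which the algorithm of ARLB does not do. The closest algorithm is the structured arm elimination of Tirinzoni et al. (2020). Their gap-dependent analysis proceeds in phases, and it already uses pulls of the true optimal arm to discard false models. We know of no earlier proof of (1) other than that of ARLB.

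**Elimination Algorithms:** The tools we use are standard. Looking at the last round in which a candidate survives, with rewards drawn in advance on a tape, is the textbook analysis of successive elimination (Even-Dar et al., 2006; see Slivkins, 2019, Chapter 1). Pacchiano et al. (2020) use the last passed test in model selection. What we add is the application of this device to state–cluster pairs, where it replaces the width summation of ARLB.

**Multiplayer Bandits:** The information-asymmetric model is due to Chang et al. (2022). Cycling through joint arms and signaling an elimination by a deliberate deviation appears in Chang & Lu (2023), and for heavy-tailed rewards in Feng et al. (2026).

## 2 Preliminary

### 2.1 Single-player latent bandits

There is a set $\mathcal B$ of $B$ states and a set $\mathcal C$ of $C$ clusters. Each state $b$ has an unknown true cluster $c_b$. At round $t\le T$, nature reveals a state $b_t$, which may depend on the entire past and on nature's own randomness. The learner plays an arm $a_t$ from a finite set and receives a fresh sample from $\nu_{a_t,c_{b_t}}$.

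Each distribution $\nu_{a,c}$ is known, has mean $\mu_{a,c}$, and is 1-sub-Gaussian: a sample $X$ satisfies $\mathbb E e^{\lambda(X-\mu_{a,c})}\le e^{\lambda^2/2}$ for all real $\lambda$. Fix a best arm $\star_c$ for each cluster, and put $\mathscr A^\star=\{\star_c:c\in\mathcal C\}$. Different clusters may share a best arm. The cost of round $t$ and the regret are

$$r_t=\max_a\mu_{a,c_{b_t}}-\mu_{a_t,c_{b_t}},\qquad \mathcal R_T=\mathbb E\sum_{t=1}^T r_t .$$

Let $D=\max_{a,c}(\mu_{\star_c,c}-\mu_{a,c})$ be the largest gap. ARLB assumes $D\le1$ implicitly, in its inequality (12). Some such assumption is necessary for (1), since the first round alone can cost $D$. We keep $D$ in our bounds.

Let $N_{a,b}(t)$ be the number of pulls of $a$ at state $b$ before round $t$, and let $\hat\mu_{a,b}(t)$ be their average reward. Cluster $c$ is *admissible* for $b$ at round $t$ if

$$|\hat\mu_{a,b}(t)-\mu_{a,c}|<2\sqrt{\frac{\log T}{N_{a,b}(t)}}\quad\text{for every arm $a$ with }N_{a,b}(t)\ge1. \tag{2}$$

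This is the confidence-interval test of ARLB.

### 2.2 Multiplayer latent bandits

With $M$ players, an arm is a tuple with one coordinate chosen by each player. All players see $b_t$. They may agree on a strategy beforehand, including the arms $\star_c$ and a cyclic order of the clusters, but they exchange no messages during play.

**Problem A: Information Asymmetry in Actions.** The players share one reward sample per round, and each sees only their own action.

**Problem B: Information Asymmetry in Rewards.** The joint arm is public, and each player draws a private independent sample. The counts $N_{a,b}(t)$ are therefore common, but each player evaluates (2) with their own averages.

## 3 Main Results

### 3.1 Problem A: Information Asymmetry in Actions

Algorithm 1 restates the algorithm of ARLB. It is deterministic and all players feed it the same states and rewards. By induction, they hold the same lists and always know which joint arm was played. ARLB does not specify what happens once a list becomes empty, and our bounds allow any behavior from then on.

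---

**Algorithm 1** `Multiple-K-Intervals-A` (ARLB)

Start with the list $\mathcal C_b=\mathcal C$ for every state $b$. In each round:

1. Observe the state $b$.
2. Select the next cluster $c\in\mathcal C_b$ in cyclic order after the one selected at the previous visit to $b$. On the first visit, select the first cluster.
3. If $c$ is not admissible for $b$, remove it from $\mathcal C_b$.
4. Play $\star_c$, even if $c$ was just removed.

---

**Intuition:** Suppose that $c$ passes the test on its $(k+1)$st turn at some state. The true cluster has had a turn between any two turns of $c$, so the best arms of both clusters have at least $k$ samples. Both clusters fit these samples, so they agree on the two arms to within $4\sqrt{\log T/k}$. The best arm of $c$ is then within twice this amount of optimal, and $k$ pulls of it cost at most $8\sqrt{k\log T}$.

Appendices A and B turn this into a proof of the following.

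**Theorem 1** *For every $T\ge1$ and every strategy of nature, `Multiple-K-Intervals-A` has regret*

$$\mathcal R_T\le 8\sqrt{BCT\log T}+4BCD. \tag{3}$$

*In particular, (1) holds when $D\le1$.*

For comparison, ARLB bounds the cost of every round by two confidence widths, reindexes both sums by pull counts, and estimates the result by an integral (its equations (13)–(22)). Completing that route takes steps not written there:

- One width belongs to the true optimal arm, which need not be the arm played, so reindexing it requires a counting argument.
- Rounds with a zero count, and rounds in which the selected cluster is inadmissible, need separate treatment.
- The tail bound is applied at a random sample size, which needs justification.

We keep ARLB's union bound and its comparison of two clusters on their two best arms, but make that comparison only once per state–cluster pair. Our proof covers the three points above.

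#### 3.1.1 Example

Take two players with two actions each and a single state, whose true cluster is Cluster 1. Player 1 chooses the row and Player 2 the column of these tables of means:

$$\underbrace{\begin{bmatrix}1&0\\0&1/2\end{bmatrix}}_{\text{Cluster 1}},\qquad \underbrace{\begin{bmatrix}0&0\\0&1/2\end{bmatrix}}_{\text{Cluster 2}}.$$

Each pull of $\star_2=(2,2)$ costs $1/2$, yet this arm has the same mean in both clusters. A rule free to select any admissible cluster could, with high probability, stay with Cluster 2 throughout and lose $T/2$. So every proof must use the selection order. Under Algorithm 1, the evidence comes from the turns of Cluster 1. After $k$ pulls of $(1,1)$, both clusters can satisfy (2) only if $k<16\log T$.

### 3.2 Problem B: Information Asymmetry in Rewards

With private rewards, players may disagree about admissibility. ARLB lets any player force a removal by a visible deviation, called *sabotage*. This presupposes that each player has at least two actions.

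---

**Algorithm 2** `Multiple-K-Intervals-B` (ARLB)

Follow Algorithm 1, with steps 3 and 4 replaced by:

3. Each player who finds $c$ admissible plays their coordinate of $\star_c$. Every other player plays a different action.
4. If the joint arm differs from $\star_c$, all players remove $c$ from $\mathcal C_b$.

---

**Intuition:** The lists remain common because removals are public. Sabotage occurs only on the turn at which a cluster is removed, and our argument already charges that turn the largest possible cost. Only the probability estimate changes, as shown in Appendix C.

**Theorem 2** *For every $T\ge1$ and every strategy of nature, `Multiple-K-Intervals-B` has regret*

$$\mathcal R_T\le 8\sqrt{BCT\log T}+2(M+1)BCD. \tag{4}$$

*In particular, $\mathcal R_T\le 8\sqrt{4T\log T}\,BC+2MBC+BC$ when $D\le1$, which is Theorem 2 of ARLB.*

#### 3.2.1 Example

In the tables above, suppose Cluster 2 is selected and only Player 1 finds it inadmissible. The joint arm is then $(1,2)$, and both players remove Cluster 2. The arm $(1,2)$ lies outside $\mathscr A^\star$, but its reward enters all later tests. The proof of Theorem 2 must therefore control such arms too.

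## 4 Conclusion

The gap-independent bounds of ARLB follow from one passed test per state–cluster pair and a union bound. The estimate for each pair is deterministic and ignores the order in which states arrive, which is why an adaptive adversary causes no extra work. The argument needs the players to hold common lists. It therefore does not extend as it stands to Problem C of ARLB, where both actions and rewards are private.

## References

ARLB. *Adversarially Robust Latent Bandits in Multiplayer Asymmetric Settings.* Manuscript, authors not listed.

M. G. Azar, A. Lazaric and E. Brunskill. Sequential transfer in multi-armed bandit with finite set of models. *NeurIPS*, 2013. arXiv:1307.6887.

W. Chang, M. Jafarnia-Jahromi and R. Jain. Online learning for cooperative multi-player multi-armed bandits. *IEEE CDC*, 2022. arXiv:2109.03818.

W. Chang and Y. Lu. Optimal cooperative multiplayer learning bandits with noisy rewards and no communication. arXiv:2311.06210, 2023.

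E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7:1079–1105, 2006.

D. Feng, R. Parada, L. Jiang, S. Yi and W. Chang. Robust multi-agent bandits with heavy-tailed rewards and information asymmetry. arXiv:2608.10529, 2026.

J. Hong, B. Kveton, M. Zaheer, Y. Chow, A. Ahmed and C. Boutilier. Latent bandits revisited. *NeurIPS*, 2020. arXiv:2006.08714.

O.-A. Maillard and S. Mannor. Latent bandits. *ICML*, pp. 136–144, 2014.

A. Pacchiano, C. Dann, C. Gentile and P. Bartlett. Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045, 2020.

A. Slivkins. Introduction to multi-armed bandits. *Foundations and Trends in Machine Learning*, 2019. arXiv:1904.07272.

A. Tirinzoni, A. Lazaric and M. Restelli. A novel confidence-based algorithm for structured bandits. *AISTATS*, 2020. arXiv:2005.11593.

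## A Important Lemma

The following statement is deterministic and applies to both algorithms.

**Lemma 3** *Let $\tau\le T$. Suppose that in every round $t\le\tau$, every player finds the true cluster $c_{b_t}$ admissible for $b_t$. Then*

$$\sum_{t=1}^{\tau}r_t\le 8\sqrt{BCT\log T}+2BCD.$$

**Proof:** No true cluster is removed during these rounds. Call a round $t\le\tau$ a *turn* of $(b,c)$ if its state is $b$ and its selected cluster is $c$. For each pair, set aside its first turn and the turn, if any, at which $c$ is removed. The rounds set aside cost at most $2BCD$ in total. Let $k_{b,c}$ be the number of remaining turns of $(b,c)$. Each of them plays $\star_c$.

Fix a pair with $k=k_{b,c}\ge1$, and write $d=c_b$. If $c=d$, these turns cost nothing. Otherwise consider the last of them, which is the $(k+1)$st turn of the pair. By then $\star_c$ has been pulled at $b$ at least $k$ times. So has $\star_d$, because the cyclic order puts a turn of $(b,d)$ between any two turns of $(b,c)$.

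Both $c$ and $d$ are admissible in this round. By (2) and the triangle inequality, their means differ by at most $w=4\sqrt{\log T/k}$ on each of the arms $\star_c$ and $\star_d$. Since $\star_c$ is best for $c$,

$$\mu_{\star_d,d}\;\le\;\mu_{\star_d,c}+w\;\le\;\mu_{\star_c,c}+w\;\le\;\mu_{\star_c,d}+2w.$$

The $k$ turns therefore cost at most $2wk=8\sqrt{k\log T}$. Finally, $\sum_{b,c}k_{b,c}\le T$, so Cauchy–Schwarz gives $\sum_{b,c}\sqrt{k_{b,c}}\le\sqrt{BCT}$. $\square$

For (1) alone, the last step can be replaced by $k_{b,c}\le T$.

## B Regret bound of `Multiple-K-Intervals-A`

**Proof of Theorem 1:** For each arm $a$ and state $b$, draw in advance a hidden tape of $T$ independent samples from $\nu_{a,c_b}$. Let the $n$th pull of $a$ at $b$ return the $n$th entry. Every pull reads a fresh sample, so the law of the game is unchanged.

For a fixed $n$, let $Z$ be the sum of the first $n$ entries of a tape, minus its expectation. Call this prefix *bad* if $|Z|\ge2\sqrt{n\log T}$. Markov's inequality for $e^{\pm\lambda Z}$, with $\lambda=2\sqrt{\log T/n}$, gives

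$$\mathbb P(\text{the prefix is bad})\le 2\exp\!\Big(\tfrac12 n\lambda^2-2\lambda\sqrt{n\log T}\Big)=\frac{2}{T^2}. \tag{5}$$

The tapes of the arms in $\mathscr A^\star$ have at most $BCT$ nonempty prefixes in all. So with probability at least $1-2BC/T$, none of them is bad.

A true cluster can fail (2) only through a bad prefix, and only arms in $\mathscr A^\star$ are played while all lists are nonempty. On this event, then, the hypothesis of Lemma 3 holds with $\tau=T$, by induction on $t$. Off the event, the total cost is at most $TD$. Hence

$$\mathcal R_T\le 8\sqrt{BCT\log T}+2BCD+\frac{2BC}{T}\cdot TD,$$

which is (3).

Now let $D\le1$. If $T\ge2$, then $T\log T\ge1$, so the right side of (3) is at most $12BC\sqrt{T\log T}$. This is below the leading term $16BC\sqrt{T\log T}$ of (1). If $T=1$, then $\mathcal R_T\le1\le2MBC$. $\square$

## C Regret bound of `Multiple-K-Intervals-B`

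**Proof of Theorem 2:** Give each player separate tapes. Let $\tau\le T$ be the largest integer for which the hypothesis of Lemma 3 holds. Then

$$\mathcal R_T\le 8\sqrt{BCT\log T}+2BCD+D\,\mathbb E[T-\tau].$$

Let $U_{a,b}$ be the event that arm $a$ is played at state $b$ within the first $\tau$ rounds. At most $2BC$ of these events occur, since each state sees at most $C$ arms of $\mathscr A^\star$ and at most $C$ sabotage rounds.

The event $U_{a,b}$ is independent of the tapes of $(a,b)$. Indeed, it is decided by running the game until the hypothesis first fails, the horizon ends, or $a$ is first chosen at $b$. None of those tapes has been read by that point.

If $\tau<T$, some player rejects the true cluster in round $\tau+1$. That player has then read a bad prefix, of some length $n\le\tau$, from the tape of a pair $(a,b)$ for which $U_{a,b}$ occurs. Since $T-\tau\le T-n$, independence and (5) give

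$$\mathbb E[T-\tau]\le M\sum_{a,b}\mathbb P(U_{a,b})\sum_{n=1}^T\frac{2(T-n)}{T^2}\le M\cdot2BC\cdot1.$$

This proves (4).

Let $D\le1$. If $T\ge2$, the right side of (4) is at most $10BC\sqrt{T\log T}+2MBC$. If $T=1$, the regret is at most $1$. In both cases the bound of ARLB follows. $\square$
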